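# ONE SCORE FOR EVERY FALSE-ALARM BUDGET: A NEYMAN–PEARSON LEMMA FOR FAILURE WARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A failure-warning system is judged by how many failures receive at least one timely warning and by how often it warns during safe operation. Its risk score is usually trained on a label computed from the remaining time, with no guarantee that this serves those criteria. We identify the score that does. For every joint law of observations and failure time, one causal score, the *warning index*, maximizes event recall at all false positive rates simultaneously when it is thresholded and silenced for one warning window. Any minimum lead time may be required. We give a convex pointwise loss for this score and bound the recall lost at every threshold by the square root of the excess loss per failure, with no dependence on asset lifetime. We then quantify what existing targets give up. With silencing, a graded target guarantees exactly a fraction $1/(1+\mathbb E\nu)$ of optimal recall in the low-threshold limit, where $\nu$ is a renewal count determined by the target. Even exact forecasts of the whole failure-time distribution, with arbitrary post-processing, can turn an optimal miss rate $\mu$ into about $\sqrt{2(1-1/K)\mu}$ for a window of $K$ steps. This bound is sharp as $\mu\to0$ for every $K\ge2$.

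## 1 INTRODUCTION

A warning system usually trains one risk score and later calibrates a threshold to an acceptable false positive rate (FPR). For independent decisions, the Neyman–Pearson lemma justifies this practice, because the conditional class probability is optimal at every threshold. Event recall does not have this structure. A second warning before the same failure earns nothing, so the value of warning now depends on the warnings that come before and after it.

The choice of training target has therefore been made empirically. Anonymous (2027) improve event recall with a graded target and three temporal penalties. They identify the estimand of the graded target, but leave comparative warning performance to experiment and minimum lead times to future work. Koshizuka & Yaguchi (2026) compare binary, graded and survival targets, and describe the choice of predicted quantity as the central question.

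It is not evident that a best score exists. The optimal warning times for a small budget need not be among the optimal times for a larger one (Section 5). We show that a best score nevertheless always exists once repeated warnings are silenced. Our contributions are:

- An event-level Neyman–Pearson lemma. One score is optimal among all causal warning policies at every FPR, with no Markov, stationarity or monotone-degradation assumption (Theorem 1).
- A training loss for this score, with a bound that converts excess loss into lost event recall (Theorem 2).
- The worst-case efficiency of graded targets, determined exactly in the low-threshold limit (Theorem 3).
- A sharp square-root law for the miss rate of systems that act only on time-to-failure forecasts (Theorem 4).

## 2 RELATED WORK

**Targets and policies for early warning.** Temporal label smoothing was introduced by Yèche et al. (2023). Anonymous (2027, Proposition 1) express its estimand as a failure probability over a random horizon, and Theorem 3 starts from that representation. Hyland et al. (2020) silence warnings after each alarm. Yèche et al. (2024) combine silencing with survival forecasts that favor imminent events. Legnaro et al. (2026) put temporal weights into losses built from confusion matrices. These works support their event-level benefits by experiment. We use the same silencing mechanism and determine the score that makes it optimal.

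**Optimal alarms.** When each time point is scored separately, thresholding a conditional probability or hazard is optimal (de Maré, 1980; Molchan & Kagan, 1992). Molchan and Kagan also charge for the number of alarms, and note that their locally optimal rules may then fail to be globally optimal. Baidya et al. (2026) prove that the optimal time of a single alert is monotone in a delay penalty. Zhang et al. (2026) show that a calibrated failure score can be insufficient for choosing interventions. In our setting a gap arises even though warnings do not affect the process.

**Indices and optimal stopping.** The closest mathematical precedent is the representation theorem of Bank & El Karoui (2004). It provides one exercise signal for a parametric family of *single* stopping problems (Bank & Föllmer, 2003). When our window covers the whole record, our construction reduces to a discrete running-maximum representation of that kind. Repeated stopping with a refraction period is usually solved for one payoff at a time (Carmona & Touzi, 2008). Theorem 1 gives one signal for all prices with repeated warnings and sliding windows. In the language of Whittle (1988) it is an indexability theorem, and our quantity $\Delta_t$ is a pathwise version of the marginal workload of Niño-Mora (2002).

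**Surrogate losses and online algorithms.** Our loss integrates over thresholds, as do classical proper losses (Schervish, 1989), and Theorem 2 is a surrogate regret bound in the sense of Bartlett et al. (2006). The threshold accounting in Theorem 3 follows the pattern of prophet inequalities (Samuel-Cahn, 1984). The upper bound in Theorem 4 adapts randomized rent-or-buy and primal–dual methods (Karlin et al., 2003; Buchbinder & Naor, 2009). Its lower bound uses knowledge of when information will arrive, an effect studied for American options by Hobson & Neuberger (2017).

## 3 PROBLEM FORMULATION

Decisions are made at times $t=0,\dots,n-1$, and $\mathcal F_t$ is the information available at time $t$. Fix a horizon $H$ and a minimum lead time $a\in\{1,\dots,H\}$. The warning window has $K=H-a+1$ steps. The failure time $T$ takes values in $\{a,\dots,n-1+a\}\cup\{\infty\}$, with $\{T\le t\}\in\mathcal F_t$ and $\pi=\Pr(T<\infty)>0$. We call any such filtration and failure time a *model*. Define

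$$y_t=\mathbf 1\{T=t+a\},\qquad c_t=\mathbf 1\{T>t+H\},\qquad h_t=\mathbb E[y_t\mid\mathcal F_t].$$

Thus $y_t$ marks the last opportunity for a timely warning, and $c_t$ marks a safe observation.

A *policy* is a sequence of warnings $A_t\in\{0,1\}$, where $A_t$ depends on $\mathcal F_t$ and possibly on an independent random seed. A failure is *caught* if some warning falls in $[T-H,T-a]$. Let $C_t(A)$ indicate a warning in $\{t-K+1,\dots,t\}$. Event recall and the expected number of false warnings are

$$R(A)=\frac1\pi\,\mathbb E\sum_t y_tC_t(A),\qquad \mathrm{FP}(A)=\mathbb E\sum_t c_tA_t .$$

The FPR is $\mathrm{FP}(A)/\mathbb E\sum_tc_t$, so a limit on FPR is a limit on FP. For $a=1$ these are the population versions of the metrics of Anonymous (2027). For $a>1$, a late warning is neither credited nor charged.

The best possible recall at budget $b$, and the cost of a policy at price $\lambda$, are

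$$R^\star(b)=\sup\{R(A):\mathrm{FP}(A)\le b\},\qquad J_\lambda(A)=\pi(1-R(A))+\lambda\,\mathrm{FP}(A).$$

## 4 METHOD

The method counts the additional false warnings caused by warning now, uses this count to define a score, and turns the defining equation into a loss.

### 4.1 THRESHOLDING WITH SILENCING

A *score* is an adapted sequence $s_t\in[0,\infty]$, with $s_t=0$ for $t\ge T$. Scores are on the odds scale, so a head with logit $z_t$ has $s_t=e^{z_t}$. The rule $A^{s,\lambda}$ warns at time $t$ if $s_t>\lambda$ and it has not warned during the previous $K-1$ steps.

On a completed trajectory, let $N_t(u)$ count the false warnings of the rule with threshold $u$ when it is started afresh at time $t$. Then $N_t=0$ for $t\ge n$, and

$$N_t(u)=\begin{cases}c_t+N_{t+K}(u),&s_t>u,\\ N_{t+1}(u),&s_t\le u.\end{cases}\tag{1}$$

Define

$$\Delta_t(u)=c_t+N_{t+K}(u)-N_{t+1}(u),\qquad \Psi_t(v)=\int_0^v\Delta_t(u)\,du. \tag{2}$$

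The quantity $\Delta_t(u)$ is the net number of false warnings added by warning at $t$ rather than waiting. It depends on $T$ and on later scores, but not on $s_t$. Lemma 1 shows that it is always zero or one. A false warning has net cost zero when it displaces another that would have occurred later.

### 4.2 THE WARNING INDEX

Put $\varphi_t(v)=\mathbb E[\Psi_t(v)\mid\mathcal F_t]$. The *warning index* is defined backward from $t=n-1$ by

$$s^\star_t=\inf\{v\ge0:\varphi_t(v)\ge h_t\},\qquad \inf\varnothing=\infty, \tag{3}$$

where $\varphi_t$ is computed from $s^\star_{t+1},\dots,s^\star_{n-1}$. The index is causal because both sides of the inequality are conditional expectations given $\mathcal F_t$. Its definition involves no false-warning budget.

### 4.3 FITTING AND DECISIONS

With later scores held fixed, the loss for reporting $v$ at time $t$ is

$$\ell_t(v)=y_t\log\Big(1+\frac1v\Big)+\int_0^v\frac{\Psi_t(u)}{u(1+u)}\,du, \tag{4}$$

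extended to $v\in\{0,\infty\}$ by limits. Its derivative with respect to the log-probability $\log(v/(1+v))$ is $\Psi_t(v)-y_t$. This is nondecreasing, so the loss is convex in the log-probability.

For $H=1$ we have $\Delta_t=1-y_t$, and (4) is binary cross-entropy. In general the integral is at most the usual penalty $c_t\log(1+v)$. The reduction accounts for false warnings that only displace other false warnings.

The scores can be fitted backward in time. Each $N_t$ is a step function that jumps only at score values, so all losses on a trajectory can be evaluated in $O(n^2)$ operations. Later observations enter only the training loss. At deployment, one calibrates $\lambda$ and runs $A^{s,\lambda}$.

## 5 STATISTICAL PROPERTIES

We ask whether the index is optimal, and how much is lost when it is fitted imperfectly. Appendix A contains the proofs.

**Optimality at every operating point.**

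**Theorem 1 (Event-level Neyman–Pearson lemma).** *In every model:*

1. *For every $\lambda\in(0,\infty)$, the rule $A^{s^\star,\lambda}$ minimizes $J_\lambda$ over all policies. In particular, no policy has higher event recall at the same or a lower FPR.*
2. *For every $b\ge0$, the value $R^\star(b)$ is attained by thresholding $s^\star$ at some $\lambda\in[0,\infty]$ with silencing, where one initial coin flip decides whether the comparison is $>$ or $\ge$.*

The proof shows that every score path defines fictitious failure masses for which thresholding that path is optimal even in hindsight. Equation (3) makes these masses agree in conditional expectation with the true failures wherever the comparison requires it. Optimality in hindsight for the fictitious failures then gives causal optimality for the true ones.

Silencing cannot be dropped. Take $a=1$, $H=2$ and no information other than survival. Let failure occur at times $1,2,3,4$ with probabilities $\delta,2\delta,2\delta,\delta$, for small $\delta$. At price $3\delta$ the unique optimum warns at time 1. At price $\delta$ it warns at times 0 and 2. These sets are not nested, so plain thresholding of one score cannot produce both. The index is $\delta(2,4,3,1)+o(\delta)$, and with silencing it produces both.

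**From training loss to event recall.** For any score $s$, let $L_t(v)=\mathbb E[\ell_t(v)\mid\mathcal F_t]$, with $\ell_t$ built from the later values of $s$ itself. The excess loss is

$$\Gamma(s)=\sum_t\mathbb E\Big[L_t(s_t)-\min_{v\in[0,\infty]}L_t(v)\Big].$$

**Theorem 2 (Recall regret).** *We have $\Gamma(s^\star)=0$. For every score $s$ and every $\lambda\in(0,\infty)$, the rule $A=A^{s,\lambda}$ satisfies*

$$R^\star(\mathrm{FP}(A))-R(A)\le(1+\lambda)\sqrt{12H\,\Gamma(s)/\pi}. \tag{5}$$

The ratio $\Gamma/\pi$ is the excess loss per failure. The bound has no other dependence on the rarity of failure or the record length, so errors made during backward fitting do not compound. The same fitted score satisfies (5) at all thresholds, including one chosen afterward from calibration data.

## 6 COMPARISON SETUP

We compare the index with existing forms of supervision at their population optima. Any gap is therefore due to the target and persists with unlimited data.

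**Graded targets.** Take $a=1$. A *graded target* is a nonincreasing function $q$ on $\{1,2,\dots,\infty\}$ with $q(1)=q(2)=1$ and $q(d)=0$ for $d>H$. For $t<T$, cross-entropy learns $m_t=\mathbb E[q(T-t)\mid\mathcal F_t]$. Set $m_t=0$ for $t\ge T$, and let $s^q_t=m_t/(1-m_t)$. The worst-case *efficiency* at threshold $\lambda$ is

$$\mathrm{Eff}(q,\lambda)=\inf_{\text{models}}\frac{R(A^{s^q,\lambda})}{R^\star(\mathrm{FP}(A^{s^q,\lambda}))},$$

with $0/0=1$. Let $X,X_1,X_2,\dots$ be independent random horizons with $\Pr(X\ge d)=q(d)$. Let $\nu=\min\{k:X_1+\dots+X_k\ge H\}$ count the horizons needed to span the warning window.

**Forecast-based policies.** For any $a$, call a policy *forecast-based* if $A_t$ depends only on its seed and on the conditional laws of $T$ given $\mathcal F_0,\dots,\mathcal F_t$. The policy may be tuned to the true model. This class includes any causal post-processing of the population outputs of binary, class-balanced, focal or label-smoothed classifiers, remaining-life regressions, and survival models. Let $R^{\rm f}(b)$ be the supremum of recall in this class at budget $b$. Write $\mu^{\rm f}=1-R^{\rm f}(b)$ and $\mu^\star=1-R^\star(b)$ for the two miss rates.

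## 7 RESULTS

### 7.1 GRADED TARGETS

**Theorem 3 (Efficiency of graded supervision).** *For $\lambda\in(0,\infty)$, put $g=\mathbb E(1+\lambda)^{\nu-1}$. Then*

$$\frac{\lambda}{(1+2\lambda)g-1}\le\mathrm{Eff}(q,\lambda)\le\frac{\lambda}{\lambda+(1+\lambda)g-1},\qquad \lim_{\lambda\downarrow0}\mathrm{Eff}(q,\lambda)=\frac1{1+\mathbb E\nu}.$$

*The full-horizon binary target has efficiency exactly $1/2$ at every threshold. Every other graded target has efficiency strictly below $1/2$.*

Table 1: Worst-case fraction of optimal recall as $\lambda\downarrow0$, for $H=30$. All rows use silencing. The exponential target is the example of Anonymous (2027).

| Supervision | $\mathbb E\nu$ | Efficiency |
|---|---|---|
| Binary, horizon 10 | 3 | 0.250 |
| Exponential smoothing, $h_{\min}=10$, $\gamma=0.15$ | 2.516 | 0.284 |
| Binary, horizon 30 | 1 | 0.500 |
| **Warning index** | – | **1** |

Grading the target thus weakens the worst-case guarantee. This is compatible with its observed benefits, which concern particular distributions and finite samples. Appendix B gives the proof.

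### 7.2 ARBITRARY TIME-TO-FAILURE FORECASTS

**Theorem 4 (Square-root law).** *Let $K\ge2$. In every model and at every budget $b>0$,*

$$\mu^{\rm f}\le\sqrt{2(1-1/K)\,\mu^\star}.$$

*For every $H$ and $a$ with $K\ge2$, there is a sequence of models and budgets with $\mu^\star\to0$ along which the ratio of the two sides tends to one.*

For example, Appendix C gives a model with $H=30$ and $a=1$ in which, at an FPR of about 2.9%, the index misses fewer than 1% of failures. Every forecast-based policy with that FPR misses more than 11.8%.

The reason is that two assets can have the same failure-time distribution while only one will show a clear precursor later. Waiting is cheap for that asset and costly for the other. A failure-time forecast cannot distinguish them. The loss (4) can, because it depends on later scores.

## 8 DISCUSSION

The proof of Theorem 1 needs only that the labels are binary and that $c_t$ is nonincreasing in time. It therefore also applies when the unobserved tails of censored records are excluded, by setting both labels to zero there.

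The results have three limits. First, they are population statements: $\Gamma$ includes approximation and estimation error, and we give no sample-size rate or experiment. The loss has only one positive label per failure, which may matter in small samples. Second, we do not optimize a precision metric that rewards duplicate warnings, and warnings are assumed not to alter the asset. Third, objectives that couple neighboring scores, including the temporal penalties of Anonymous (2027), need not be forecast-based. Theorem 4 does not apply to them, although by Theorem 1 they cannot outperform the index.

## 9 CONCLUSION

For event recall at a fixed false positive rate, one score and one calibrated threshold suffice, provided that warnings are silenced for one window. The optimal score is in general not a function of time-to-failure forecasts. It is obtained by modifying cross-entropy so that each false warning is charged only for the net increase it causes.

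## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## A PROOFS FOR THE WARNING INDEX

### A.1 TWO PATHWISE PROPERTIES

Fix an arbitrary score and one trajectory.

**Lemma 1.** *For all $t<n$ and $u\ge0$, we have $0\le\Delta_t(u)\le c_t$.*

*Proof.* Call a set of times *separated* if its elements differ by at least $K$. Safe times form an initial segment. The warnings counted by $N_t(u)$ are therefore obtained by selecting a separated subset of $\{j\ge t:c_j=1,\ s_j>u\}$ greedily from the left. By induction on $k$, if some separated subset has a $k$th element, then the $k$th greedy choice exists and is no later. So $N_t(u)$ is the maximum size of a separated subset.

Such a subset has at most one element in $\{t+1,\dots,t+K-1\}$. Hence $N_{t+K}\le N_{t+1}\le N_{t+K}+1$, which proves the claim when $c_t=1$. When $c_t=0$, all three terms of $\Delta_t$ vanish. □

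Fix $\lambda\in(0,\infty)$. Put $\sigma_t=\min(s_t,\lambda)$ and $\psi_t=\Psi_t(\sigma_t)\ge0$, with $\psi_t=0$ for $t\ge n$. These are the fictitious failure masses.

**Lemma 2.** *We have $\sum_t\psi_t=\int_0^\lambda N_0(u)\,du$. For every binary sequence $B$,*

$$\sum_t\psi_tC_t(B)\le\lambda\sum_tc_tB_t, \tag{6}$$

*with equality for $B=A^{s,\lambda}$.*

*Proof.* Equations (1) and (2) give

$$N_t(u)-N_{t+1}(u)=\Delta_t(u)\mathbf 1\{u<s_t\},\qquad N_t(u)-N_{t+K}(u)=c_t-\Delta_t(u)\mathbf 1\{u\ge s_t\}.$$

The first identity shows that $\psi_t=\int_0^\lambda(N_t-N_{t+1})\,du$, and summing proves the first claim. Summing over one window and using the second identity gives

$$\sum_{j=t}^{t+K-1}\psi_j=\lambda c_t-\int_{\sigma_t}^\lambda\Delta_t(u)\,du .$$

By Lemma 1 this is at most $\lambda c_t$, with equality if $s_t>\lambda$. Summing over the warnings of $B$ gives (6), since the masses are nonnegative. The windows of $A^{s,\lambda}$ are disjoint and begin at times with $s_t>\lambda$, which gives equality. □

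### A.2 A RESIDUAL BOUND

Define $\varphi_t$ using a regular conditional law of $(T,s_{t+1},\dots,s_{n-1})$ given $\mathcal F_t$. By Lemma 1, $\varphi_t$ is nondecreasing and 1-Lipschitz, and $\varphi_t(0)=0$. Put

$$r_t=h_t-\varphi_t(\sigma_t),\qquad e_t=\begin{cases}|r_t|,&s_t\le\lambda,\\ \max(-r_t,0),&s_t>\lambda,\end{cases}\qquad \varepsilon=\mathbb E\sum_te_t .$$

**Lemma 3.** *For every policy $B$, we have $J_\lambda(A^{s,\lambda})-J_\lambda(B)\le\varepsilon$.*

*Proof.* Write $A=A^{s,\lambda}$. By Lemma 2,

$$\lambda\,\mathrm{FP}(A)-\lambda\,\mathrm{FP}(B)\le\mathbb E\sum_t\psi_t\big(C_t(A)-C_t(B)\big).$$

Therefore

$$J_\lambda(A)-J_\lambda(B)\le\mathbb E\sum_t(y_t-\psi_t)\big(C_t(B)-C_t(A)\big)=\mathbb E\sum_tr_t\big(C_t(B)-C_t(A)\big).$$

The equality follows by conditioning on $\mathcal F_t$ and the independent seed, which determine $\sigma_t$, $C_t(A)$ and $C_t(B)$. Each summand is at most $|r_t|$. If $s_t>\lambda$, then $A$ either warns at $t$ or is silenced at $t$. In both cases $C_t(A)=1$, so the summand is at most $\max(-r_t,0)$. □

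### A.3 PROOF OF THEOREM 1

Continuity and monotonicity of $\varphi_t$ give $\{s^\star_t\le v\}=\{\varphi_t(v)\ge h_t\}\in\mathcal F_t$. Also $h_t=0$ on $\{T\le t\}$, so $s^\star_t=0$ there. Thus $s^\star$ is a score.

If $s^\star_t\le\lambda$, then $\varphi_t(s^\star_t)=h_t$. If $s^\star_t>\lambda$, then $\varphi_t(\lambda)<h_t$. In both cases $e_t=0$, and Lemma 3 proves part 1.

For part 2, write $A^\lambda$ and $\bar A^\lambda$ for the rules using $>$ and $\ge$, and put $f(\lambda)=\mathrm{FP}(A^\lambda)$. On each trajectory, $A^u\to A^\lambda$ as $u\downarrow\lambda$, and $A^u\to\bar A^\lambda$ as $u\uparrow\lambda$. By bounded convergence, $f$ is right-continuous and $\bar A^\lambda$ also minimizes $J_\lambda$ for $\lambda\in(0,\infty)$. Comparing $A^\lambda$ with the policies that never warn and always warn gives

$$f(\lambda)\le\pi/\lambda,\qquad \pi(1-R(A^\lambda))\le\lambda n .$$

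There are three cases.

*Case $b\ge f(0)$.* The second inequality shows, as $\lambda\downarrow0$, that $A^0$ has recall one.

*Case $b=0$.* The first inequality gives $\mathrm{FP}(\bar A^\infty)=0$. If $\mathrm{FP}(B)=0$, part 1 gives $R(A^u)\ge R(B)$ for all $u\in(0,\infty)$. Hence $R(\bar A^\infty)\ge R(B)$.

*Case $0<b<f(0)$.* Let $\lambda=\inf\{u:f(u)\le b\}$. Then $0<\lambda<\infty$ and $\mathrm{FP}(A^\lambda)\le b\le\mathrm{FP}(\bar A^\lambda)$. Some mixture of these two rules has $\mathrm{FP}=b$. It minimizes $J_\lambda$, so it attains $R^\star(b)$. □

### A.4 PROOF OF THEOREM 2

The function $L_t:[0,\infty]\to[0,\infty]$ is continuous. On $(0,\infty)$ it is finite and

$$L_t'(v)=\frac{\varphi_t(v)-h_t}{v(1+v)} .$$

It is therefore minimized at $\inf\{v:\varphi_t(v)\ge h_t\}$, which proves $\Gamma(s^\star)=0$.

For a general score, let $\Gamma_t=L_t(s_t)-\min L_t$, and assume $\Gamma=\Gamma(s)<\infty$. We claim that

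$$e_t^2\le4(1+\lambda)\,\Gamma_t\,(\sigma_t+e_t). \tag{7}$$

Suppose $e_t>0$, since otherwise there is nothing to prove.

If $r_t>0$, then $s_t=\sigma_t\le\lambda$ and $e_t\le h_t\le1$. On $[\sigma_t,\sigma_t+e_t]$, the Lipschitz property gives $h_t-\varphi_t(u)\ge e_t-(u-\sigma_t)$. Hence

$$\Gamma_t\ge L_t(\sigma_t)-L_t(\sigma_t+e_t)\ge\frac{e_t^2}{2(\sigma_t+e_t)(2+\lambda)} .$$

If $r_t<0$, then $e_t\le\varphi_t(\sigma_t)\le\sigma_t$, and $L_t$ is nondecreasing beyond $\sigma_t$. On $[\sigma_t-e_t,\sigma_t]$ we have $\varphi_t(u)-h_t\ge e_t-(\sigma_t-u)$. Hence

$$\Gamma_t\ge L_t(\sigma_t)-L_t(\sigma_t-e_t)\ge\frac{e_t^2}{2\sigma_t(1+\lambda)} .$$

Both cases imply (7).

Next we bound the total score. Every safe time with $s_t>u$ lies in the $K$-step window of a false warning of $A^{s,u}$. There are thus at most $KN_0(u)$ such times. Integrating over $u\in[0,\lambda]$ and using Lemma 2 gives

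$$\mathbb E\sum_tc_t\sigma_t\le K\,\mathbb E\sum_t\psi_t=K\,\mathbb E\sum_t(h_t-r_t)\le K(\pi+\varepsilon).$$

At most $H$ times before $T$ are unsafe, and none is unsafe when $T=\infty$. These times contribute at most $H\lambda\pi$. Consequently

$$\mathbb E\sum_t(\sigma_t+e_t)\le H(1+\lambda)(\pi+2\varepsilon).$$

By (7) and the Cauchy–Schwarz inequality, $\varepsilon^2\le4(1+\lambda)^2H\Gamma(\pi+2\varepsilon)$. With $x=\varepsilon/\pi$, this gives

$$\frac{\min(x,1)^2}{3}\le\frac{x^2}{1+2x}\le4(1+\lambda)^2H\,\Gamma/\pi .$$

If $\mathrm{FP}(B)\le\mathrm{FP}(A)$, Lemma 3 gives $R(B)-R(A)\le\min(x,1)$. This proves (5). □

## B THE EFFICIENCY OF GRADED TARGETS

Let $A=A^{s^q,\lambda}$ and $\theta=\lambda/(1+\lambda)$, so that $A$ thresholds $m_t$ at $\theta$. With $X$ independent of the model, $m_t=\Pr(t<T\le t+X\mid\mathcal F_t)$.

For $k\ge1$, let $\nu_k$ count the horizons needed to reach a total of at least $k$. Put $g_k=\mathbb E(1+\lambda)^{\nu_k-1}$ and $G_k=(1+\lambda)g_k$. For $k\le0$, put $g_k=G_k=1$. Both sequences are nondecreasing, and $g_H=g$. Conditioning on the first horizon gives, for $k\ge1$,

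$$G_k=(1+\lambda)\,\mathbb EG_{k-X},\qquad g_k-1=(1+\lambda)\,\mathbb E[g_{k-X}-1]+\lambda\Pr(X<k). \tag{8}$$

### B.1 THE GUARANTEE

When $A$ warns, the asset has not failed and the conditional probability of failure within $H$ steps exceeds $\theta$. The windows of $A$ are disjoint, so

$$\pi R(A)\ge\lambda\,\mathrm{FP}(A). \tag{9}$$

Fix $t$, and put $\bar t=t+H$ and $W=\{t<T\le\bar t\}$. We claim that

$$\Pr(W,\ A\text{ misses}\mid\mathcal F_t)\le(G_H-1)\Pr(T>\bar t\mid\mathcal F_t)+(g-1)\Pr(W,\ A\text{ catches}\mid\mathcal F_t). \tag{10}$$

Extend $m_i$ and $A_i$ by zero for $i\ge n$. For $t\le j<\bar t$, let $Q_j\in\mathcal F_j$ be the event that $j$ is the first time from $t$ onward with $C_j(A)=0$. A failure in $W$ can be missed only on some $Q_j\cap\{T>j\}$. On $Q_j$ the rule is not silenced at $j$, so it next warns at the first $i\ge j$ with $m_i>\theta$. Hence, on $Q_j$, a failure in $(j,\bar t]$ is missed exactly on

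$$M=\{j<T\le\bar t,\ m_i\le\theta\text{ for all }j\le i<T\}.$$

Work conditionally on $\mathcal F_j$, on the event $Q_j$. Put

$$f_i=\Pr(M,\ T>i),\qquad \beta=\Pr(T>\bar t),\qquad w=\Pr(j<T\le\bar t,\ M^c).$$

For $j\le i<\bar t$, the event $E_i=\{T>i,\ m_j,\dots,m_i\le\theta\}$ belongs to $\mathcal F_i$ and contains $M\cap\{T>i\}$. Since $m_i\le\theta$ on $E_i$,

$$f_i-\mathbb Ef_{i+X}\le\Pr(E_i,\ T\le i+X)\le\lambda\Pr(E_i,\ T>i+X)\le\lambda\big(\mathbb Ef_{i+X}+\beta+w\Pr(X<\bar t-i)\big).$$

Here $\mathbb Ef_{i+X}$ averages over $X$ only. As $f_i=0$ for $i\ge\bar t$, backward induction with (8) yields

$$f_i\le\beta(G_{\bar t-i}-1)+w(g_{\bar t-i}-1).$$

Take $i=j$, use $\bar t-j\le H$, and sum over the disjoint events $Q_j$ conditionally on $\mathcal F_t$. This proves (10).

By Theorem 1, $R^\star(\mathrm{FP}(A))$ is attained by a policy $B$ whose windows are disjoint. Multiply (10) by $B_t$, take expectations, and sum over $t$. Adding the failures caught by both policies, and then using (9), gives

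$$\pi R(B)\le g\,\pi R(A)+(G_H-1)\mathrm{FP}(B)\le\Big(g+\frac{G_H-1}{\lambda}\Big)\pi R(A).$$

This is the lower bound in Theorem 3.

### B.2 THE MATCHING EXAMPLE

Take $n=H$ and $\lambda'>\lambda$, and put $\beta=1/(1+\lambda'+G_H)$. There are two types of asset, and the type is observed at time zero.

- Type I has mass $\lambda'\beta$ at $T=2$ and mass $\beta$ at $T=\infty$. Its failure time is revealed at time 1.
- Type II has $\Pr(\text{II},\ T>i)=\beta G_{H-i}$ for $i\ge0$. Only its survival is observed.

For a surviving asset of type II, (8) gives $m_i=\theta$ at all $i<H$, so $A$ never warns. For type I, $m_0>\theta$, so $A$ warns at time zero. Thus $\mathrm{FP}(A)=\beta$ and $\pi R(A)=\lambda'\beta$.

Another policy warns on type II at time zero, and on type I at time 1 if $T=2$. It also has $\mathrm{FP}=\beta$, and it catches mass $(\lambda'+G_H-1)\beta$. Letting $\lambda'\downarrow\lambda$ proves the upper bound.

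Since $\nu\le H$, we have $g=1+\lambda(\mathbb E\nu-1)+O(\lambda^2)$, so both bounds tend to $1/(1+\mathbb E\nu)$. Finally, $g=1$ exactly when $X=H$ almost surely, which is the full-horizon binary target. In that case both bounds equal $1/2$. Otherwise $g>1$ and the upper bound is below $1/2$. □

For the exponential target in Table 1, $\Pr(X=10+k)$ is proportional to $e^{-0.15k}$ for $k=0,\dots,19$. Hence $\mathbb E\nu=2+\Pr(X_1+X_2<30)\approx2.516$.

## C THE SQUARE-ROOT LAW

### C.1 A FORECAST-BASED POLICY

Fix $\lambda>0$ and $\rho\in(0,K)$. Put $\omega=(1-\rho/K)^K$ and $\kappa_t=\mathbb E[c_t\mid\mathcal F_t]$. We choose fractional warnings $x_t\ge0$ in time order, with $x_t=0$ outside $\{0,\dots,n-1\}$. Write

$$z_t=\sum_{j=t-K+1}^tx_j,\qquad d_t=\frac{x_t}{\omega+\rho z_t}.$$

Let $x_t$ be the largest value for which

$$\omega+\rho z_t\le1\qquad\text{and}\qquad\lambda\kappa_td_t\le h_t. \tag{11}$$

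The value zero is feasible by induction. By continuity, at least one constraint is tight at the largest value. Bernoulli's inequality gives $\omega\ge1-\rho$, so $z_t\le1$.

Draw $\xi$ uniformly from $[0,1)$ and set

$$A_t=\lfloor\xi+x_0+\dots+x_t\rfloor-\lfloor\xi+x_0+\dots+x_{t-1}\rfloor .$$

This policy is forecast-based. Given the trajectory, $A_t$ has mean $x_t$. The number of warnings in $\{t-K+1,\dots,t\}$ is zero or one and has mean $z_t$. Thus $\pi R(A)=\mathbb E\sum_th_tz_t$ and $\mathrm{FP}(A)=\mathbb E\sum_t\kappa_tx_t$.

We next show that the $d_j$ sum to at most one over any window. Fix $t$, and put $w_{t-1}=\omega$ and $w_j=\omega+\rho(x_t+\dots+x_j)$ for $t\le j<t+K$. Then $w_j\le\omega+\rho z_j\le1$, so $\rho d_j\le1-w_{j-1}/w_j$. The arithmetic–geometric mean inequality gives

$$\rho\sum_{j=t}^{t+K-1}d_j\le K-K\big(\omega/w_{t+K-1}\big)^{1/K}\le K(1-\omega^{1/K})=\rho .$$

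Since $c_j$ is nonincreasing, every policy $B$ satisfies $\sum_jc_jd_jC_j(B)\le\sum_tc_tB_t$. Taking expectations and using the second constraint in (11),

$$\pi R(B)=\mathbb E\sum_th_tC_t(B)\le\mathbb E\sum_t(h_t-\lambda\kappa_td_t)+\lambda\,\mathrm{FP}(B).$$

One constraint in (11) is tight, so

$$h_t-\lambda\kappa_td_t=(\omega+\rho z_t)(h_t-\lambda\kappa_td_t)=(\omega+\rho z_t)h_t-\lambda\kappa_tx_t .$$

Substituting and taking the supremum over $B$ with $\mathrm{FP}(B)\le b$ gives

$$R^\star(b)\le\omega+\rho R(A)-\frac\lambda\pi\big(\mathrm{FP}(A)-b\big).$$

Forecast-based policies can be mixed, so $R^{\rm f}$ is concave and nondecreasing. At $b>0$ it has a finite supergradient $\alpha\ge0$, and $R(A)\le R^{\rm f}(b)+\alpha(\mathrm{FP}(A)-b)$. Let $\lambda\downarrow\pi\rho\alpha$ and use $0\le\mathrm{FP}(A)\le n$. We obtain

$$R^\star(b)\le(1-\rho/K)^K+\rho R^{\rm f}(b).$$

By continuity this holds for all $\rho\in[0,K]$. On that interval $(1-\rho/K)^K\le1-\rho+(1-1/K)\rho^2/2$, so

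$$\mu^\star\ge\rho\mu^{\rm f}-(1-1/K)\rho^2/2 .$$

Choosing $\rho=\mu^{\rm f}/(1-1/K)\le2\le K$ proves the inequality in Theorem 4.

### C.2 SHARPNESS

Take $n=K$, $k=K-1$, $\eta\in(0,1)$ and any $\pi\in(0,1)$. Put $Z=1+k\eta$ and $p_j=(1-\eta)^j$. Conditional on failure, the last warning opportunity $D=T-a$ equals each of $0,\dots,k-1$ with probability $\eta/Z$, and equals $k$ with probability $1/Z$. Every failure occurs by time $H$, so a warning is false exactly when $T=\infty$.

Let $S\in\{1,\dots,k,\infty\}$ be independent of $T$, with $\Pr(S>j)=p_j$ for $0\le j\le k$. The value of $S$ is observed at time zero, and $T$ is revealed at time $S$. Apart from this, only survival is observed.

*An informed policy.* If $S=\infty$, warn at time zero. If $S=j<\infty$, warn at time $j$ exactly when $T<\infty$. This policy uses budget $b=(1-\pi)p_k$. It misses a failure only when $D<S<\infty$. Since $\Pr(S=j)\le\eta$,

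$$\mu^\star\le\sum_{j=1}^k\eta\cdot\frac{j\eta}{Z}=\frac{\eta^2k(k+1)}{2Z}. \tag{12}$$

*Any forecast-based policy.* On $\{S>t,\ T>t\}$, the forecast at each time $j\le t$ is the prior law of $T$ conditioned on $T>j$. This sequence is deterministic and does not depend on $S$. Fix the seed, and let $\tau\in\{0,\dots,k,\infty\}$ be the first warning time along this sequence.

If $\tau\le k$, the policy warns falsely on $\{S>\tau,\ T=\infty\}$, so $\mathrm{FP}\ge(1-\pi)p_\tau$. It misses every failure with $D<\tau$ and $S>D$, so

$$Z(1-R)\ge\sum_{i<\tau}\eta p_i=1-p_\tau .$$

If $\tau=\infty$, the same argument gives $Z(1-R)\ge(1-p_k)+p_k=1$. In all cases

$$Z(1-R)+\frac{\mathrm{FP}}{1-\pi}\ge1,$$

and this inequality is preserved by averaging over the seed. At budget $b$ it gives

$$\mu^{\rm f}\ge\frac{1-p_k}{Z}. \tag{13}$$

By (13) and Appendix C.1, $\mu^\star>0$. As $\eta\downarrow0$, (12) and (13) give $\mu^\star\to0$ and

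$$\liminf\frac{(\mu^{\rm f})^2}{\mu^\star}\ge\frac{2k}{k+1}=2(1-1/K).$$

Together with Appendix C.1, this proves Theorem 4. □

For $K=30$ and $\eta=0.005$, we have $Z=1.145$ and $p_k\approx0.8647$. The FPR is $p_k/30\approx2.9\%$. Equations (12) and (13) give $\mu^\star<0.0095$ and $\mu^{\rm f}>0.118$, as stated in Section 7.2.
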